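# On Preiss's Theorem for Lipschitz functions and the Asplund property in Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a real Fréchet space, that is, a complete metrizable locally convex space. We prove that every real-valued locally Lipschitz function on $X$ is Fréchet differentiable (uniformly over bounded sets of directions) on a dense set if and only if every separable closed subspace of $X$ has a separable strong dual. The same condition characterizes generic Fréchet differentiability of continuous convex functions, and it holds in every reflexive Fréchet space. Under this condition we also obtain a mean value inequality, and a variational principle for nonconvex, strongly lower semicontinuous epi-pointed functions on the dual.

**Keywords** Lipschitz functions · Fréchet spaces · Asplund spaces · Preiss's Theorem · Epi-pointed functions

**Mathematics Subject Classification** 46G05 · 46A04 · 49J52

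## 1 Introduction

The Brøndsted–Rockafellar Theorem can fail even in a reflexive Fréchet space [2]. Correa, Hantoute and Pérez-Aros [3] recovered it for convex epi-pointed functions, as part of a wider effort to carry results from Banach spaces and convex functions over to locally convex spaces and nonconvex functions. We take both steps for Preiss's Theorem [12], which states that a Lipschitz function on an Asplund Banach space is Fréchet differentiable on a dense set.

For a real Fréchet space $X$ we prove that the following properties are equivalent:

1. Every separable closed subspace has a separable strong dual.
2. Continuous convex functions are generically Fréchet differentiable (Theorem 3.3).
3. Locally Lipschitz functions are densely Fréchet differentiable (Theorem 4.4, the main result).
4. Every strongly lower semicontinuous epi-pointed function on $X^*$, convex or not, has a strong minimum after a generic perturbation from the interior of the domain of its conjugate (Theorem 5.1).

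Two obstacles prevent a reduction to Banach spaces. First, a function that is Lipschitz for a seminorm extends to the associated Banach completion, but this completion need not be Asplund, and its differentiability points need not come from $X$. Second, differentiability must hold on uncountably many bounded sets at once, so a diagonal argument does not suffice. We handle the second obstacle by an ordinal rank (Lemma 3.2). For the first, we show that a penalized supremum of directional derivatives is locally a *convex* function of the direction. The points of our construction then converge in $X$, while the directions are controlled by one seminorm and need not converge in $X$.

In Banach spaces, the equivalence of 1 and 2 is due to Asplund [1], Namioka and Phelps [11] and Stegall [14]. Property 3 is due to Preiss, with later proofs in [6, 7], and 4 corresponds to Stegall's principle [15]. Outside Banach spaces, Mankiewicz [8] proved Gâteaux differentiability results for Lipschitz maps on separable Fréchet spaces. Differentiability of convex functions was studied by Sharp [13] and by Fabian, Kąkol and Leiderman [4], and a dual fragmentability condition by Megrelishvili [9]. To our knowledge, neither 2 nor 3 was known for general reflexive Fréchet spaces.

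We borrow from Preiss the idea of nearly maximizing a directional derivative and testing it along a broken line with a maximal inequality. Our penalties are close to those of Lindenstrauss, Preiss and Tišer [7]. As in [3, Theorem 5.4], an iteration with rapidly decreasing errors takes the place of Ekeland's principle.

## 2 Notation and preliminary results

Throughout, $X$ is a real Fréchet space whose topology is given by seminorms $p_1\le p_2\le\cdots$, and
$$d(x,z):=\sum_{j\ge1}2^{-j}\min\{1,p_j(x-z)\}.$$
For $A\subset X$, $y\in X^*$ and $K\subset X^*$ we write
$$|y|_A:=\sup_{x\in A}|\langle y,x\rangle|,\qquad \operatorname{diam}_AK:=\sup_{y,y'\in K}|y-y'|_A,\qquad \sigma_K(x):=\sup_{y\in K}\langle y,x\rangle .$$
The *strong topology* of $X^*$ is given by the seminorms $|\cdot|_B$ with $B$ bounded. For a continuous seminorm $p$, we put $B_p(x,r):=\{z: p(z-x)<r\}$ and $U_p:=\{y\in X^*:|\langle y,\cdot\rangle|\le p\}$. The set $U_p$ is weak\* compact.

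A real function $f$ is *$p$-Lipschitz* if $|f(x)-f(z)|\le p(x-z)$. It is *locally Lipschitz* if each point has a neighbourhood on which this holds for some continuous seminorm $p$. We set
$$\Delta_tf(x,e):=\frac{f(x+te)-f(x)}t,\qquad f'(x;e):=\lim_{t\to0}\Delta_tf(x,e).$$
The limit is two-sided, and any condition involving $f'(x;e)$ includes its existence. The function $f$ is *Fréchet differentiable* at $x$ if there is $f'(x)\in X^*$ such that $\Delta_tf(x,\cdot)\to f'(x)$ uniformly on bounded sets as $t\to0$.

We recall some standard facts.

**Proposition 2.1**

(a) *A continuous convex function $\varphi$ on an open convex set is locally Lipschitz and has a nonempty Fenchel subdifferential $\partial\varphi(x)$ at each point. It is $p$-Lipschitz if and only if all its subgradients lie in $U_p$.*

(b) *A bounded midpoint convex function on an open convex set is convex and continuous.*

(c) *(Hardy–Littlewood) Let $g$ be Lipschitz on a compact interval $I$, and let $M(t):=\sup_{s\in I\setminus\{t\}}|g(s)-g(t)|/|s-t|$. For $c>0$, the set $\{M>c\}$ has measure at most $\frac2c\int_I|g'|$.*

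**Lemma 2.2** *Let $\varphi$ be convex and $p$-Lipschitz on an open convex set containing the open set $V$. If $u\in X$ and $c<\sigma_{\partial\varphi(V)}(u)$, there is a nonempty open $V_1\subset V$ such that $\langle y,u\rangle>c$ for all $y\in\partial\varphi(V_1)$. If $V$ is $p$-open, $V_1$ can be taken $p$-open.*

*Proof* There are $x\in V$ and $t>0$ with $x+tu\in V$ and $\varphi(x+tu)-\varphi(x)>tc$. Take
$$V_1:=\{z\in V: z-tu\in V,\ \varphi(z)-\varphi(z-tu)>tc\}.$$
For $y\in\partial\varphi(z)$ we have $t\langle y,u\rangle\ge\varphi(z)-\varphi(z-tu)$. ∎

## 3 The class of Asplund seminorms

**Definition 3.1** A continuous seminorm $p$ is *Asplund* if, for every countable bounded set $B\subset X$, the set $U_p$ is separable for the seminorm $|\cdot|_B$.

This condition concerns one bounded set at a time. The next lemma draws from it a conclusion about all bounded sets together. A subset $D$ of a preordered set $\mathcal N$ is *dense* if every element of $\mathcal N$ has an element of $D$ below it. A subset is *directed* if any two of its elements have a common lower bound in it.

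**Lemma 3.2** *Let $p$ be an Asplund seminorm and $\mathcal N$ a nonempty preordered set. Let $K_\nu\subset U_p$, $\nu\in\mathcal N$, be nonempty sets with $K_{\nu'}\subset K_\nu$ for $\nu'\le\nu$. Assume that*

(H) *whenever $u\in X$ and $c<\sigma_{K_\nu}(u)$, there is $\nu'\le\nu$ such that $\langle y,u\rangle\ge c$ for all $y\in K_{\nu'}$.*

*Then there are countably many dense subsets of $\mathcal N$ such that every directed set $\mathcal G$ meeting all of them satisfies*
$$\inf_{\nu\in\mathcal G}\operatorname{diam}_BK_\nu=0\quad\text{for every bounded }B\subset X.$$

*Proof* For a finite sequence $\mu=(m_1,\dots,m_j)$ of positive integers, put
$$A_\mu:=\{x:p_i(x)\le m_i\text{ for }i\le j\},$$
with $A_\emptyset=X$. Let $\mu m$ denote $\mu$ followed by $m$.

We define sets $G_\alpha(\mu)\subset\mathcal N$ by induction on the ordinal $\alpha$. Let $G_0(\mu):=\{\nu:\operatorname{diam}_{A_\mu}K_\nu\le1\}$. For $\alpha>0$, let $\nu\in G_\alpha(\mu)$ if, for all $\nu'\le\nu$ and all $m$, there are $\nu''\le\nu'$ and $\beta<\alpha$ with $\nu''\in G_\beta(\mu m)$. Let $r(\nu,\mu)$ be the least $\alpha$ with $\nu\in G_\alpha(\mu)$, and let it be $\infty$ (above all ordinals) if there is none. Clearly $r(\nu',\mu)\le r(\nu,\mu)$ for $\nu'\le\nu$.

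*Step 1: the set $D_0:=\{\nu:r(\nu,\emptyset)<\infty\}$ is dense.* Call $(\nu,\mu)$ *bad* if $r(\nu',\mu)=\infty$ for all $\nu'\le\nu$. If $(\nu,\mu)$ is bad, then $(\nu',\mu m)$ is bad for some $\nu'\le\nu$ and some $m$, since otherwise $\nu\in G_\alpha(\mu)$ for a large enough $\alpha$. In particular $\operatorname{diam}_{A_{\mu m}}K_{\nu'}>1$. Choose $b\in A_{\mu m}$ witnessing this. Applying (H) to $b$ and $-b$, we get $\nu_0,\nu_1\le\nu'$ with
$$\langle y_0-y_1,b\rangle\ge1\qquad(y_0\in K_{\nu_0},\ y_1\in K_{\nu_1}).\tag{1}$$
Both pairs $(\nu_i,\mu m)$ are bad.

Suppose that some $(\nu,\emptyset)$ is bad. Iterating, we obtain bad pairs $(\nu_w,\mu_w)$ and vectors $b_w\in A_{\mu_w}$, indexed by the finite binary words $w$. Here $\mu_w$ has the same length as $w$, $\mu_{wi}$ extends $\mu_w$, $\nu_{wi}\le\nu_w$, and $b_w$ separates $K_{\nu_{w0}}$ from $K_{\nu_{w1}}$ as in (1).

The countable set $B:=\{b_w\}$ is bounded. Indeed, if $w$ has length at least $j$, then $p_j(b_w)$ is at most the last entry of $\mu_{w|j}$, and there are finitely many words of length at most $j$. For each infinite binary word $\xi$, choose $y_\xi\in U_p$ in the weak\* closures of all the sets $K_{\nu_{\xi|n}}$. Then $|y_\xi-y_{\xi'}|_B\ge1$ for $\xi\ne\xi'$, contradicting Definition 3.1.

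*Step 2: the remaining dense sets.* Let $E_\mu$ be the set of $\nu$ such that $r(\nu',\mu)=r(\nu,\mu)$ for all $\nu'\le\nu$. It is downward closed, and it is dense because the ordinals are well ordered. By the definition of the rank, the set
$$D_{\mu,m}:=\{\nu\in E_\mu:\ r(\nu,\mu)\in\{0,\infty\}\ \text{ or }\ r(\nu,\mu m)<r(\nu,\mu)\}$$
is dense too.

Let $\mathcal G$ be directed and meet $D_0$ and every $D_{\mu,m}$. Put $r(\mu):=\min_{\nu\in\mathcal G}r(\nu,\mu)$. By directedness, $r(\mu)=r(\nu,\mu)$ for each $\nu\in\mathcal G\cap E_\mu$. Hence $r(\emptyset)<\infty$, and $0<r(\mu)<\infty$ implies $r(\mu m)<r(\mu)$ for all $m$.

Given a bounded $B$, choose positive integers $m_i\ge\sup_Bp_i$. The ordinals $r(m_1,\dots,m_j)$ decrease strictly until they reach $0$. So $\operatorname{diam}_BK_\nu\le1$ for some $\nu\in\mathcal G$. Replacing $B$ by its multiples gives the conclusion. ∎

**Theorem 3.3** *For a Fréchet space $X$ the following statements are equivalent:*

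(a) *Every separable closed subspace of $X$ has a separable strong dual.*

(b) *Every continuous seminorm on $X$ is Asplund.*

(c) *Every continuous convex function on a nonempty open convex subset of $X$ is Fréchet differentiable at each point of a dense $G_\delta$ subset.*

(d) *Every continuous seminorm on $X$ has a point of Fréchet differentiability.*

*Proof* (a) ⇒ (b). Given a countable bounded $B$, restrict functionals to its closed linear span. The dual of this span is separable for $|\cdot|_B$, hence so is $U_p$.

(b) ⇒ (a). By the Hahn–Banach Theorem, (b) passes to closed subspaces, so we may assume that $X$ is separable. As $X^*$ is a countable union of sets $U_p$, it suffices to show that each $U_p$ is strongly separable.

Suppose that one is not. We can then choose $y_\alpha\in U_p$ and $M_\alpha\in\mathbb N^{\mathbb N}$, for $\alpha<\omega_1$, such that
$$|y_\alpha-y_\beta|_{C_\alpha}>1\quad(\beta<\alpha),\qquad C_\alpha:=\{x:p_i(x)\le M_\alpha(i)\text{ for all }i\}.$$
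The space $(U_p,w^*)\times\mathbb N^{\mathbb N}$ is second countable. After discarding countably many indices, every open set containing one pair $(y_\alpha,M_\alpha)$ contains uncountably many. Order these open sets $O$ by inclusion, and put $K_O:=\{y_\alpha:(y_\alpha,M_\alpha)\in O\}$. Condition (H) is immediate.

By Lemma 3.2 there is a decreasing sequence $(O_k)$ with $\operatorname{diam}_BK_{O_k}\to0$ for every bounded $B$. We can also arrange that the first $k$ entries of the second coordinate are constant on $O_k$. Choose $\beta<\alpha$ whose pairs lie in $O_k$, and $b_k\in C_\alpha$ with $|\langle y_\alpha-y_\beta,b_k\rangle|>1$. Then $B:=\{b_k\}$ is bounded and $\operatorname{diam}_BK_{O_k}>1$ for all $k$, a contradiction.

(b) ⇒ (c). Take a maximal disjoint family of open convex sets on each of which the function $\varphi$ is Lipschitz for some seminorm. Its union is dense in the domain, so we may assume that $\varphi$ is $p$-Lipschitz.

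Apply Lemma 3.2 to the nonempty open subsets $V$ of the domain, with $K_V:=\partial\varphi(V)$. Lemma 2.2 gives (H). Each of the resulting dense families has a dense open union. Let $x$ lie in all these unions, and take for $\mathcal G$ its open neighbourhoods. If $y\in\partial\varphi(x)$, $V\in\mathcal G$ and $x+tB\subset V$, then
$$0\le\varphi(x+tv)-\varphi(x)-t\langle y,v\rangle\le|t|\operatorname{diam}_BK_V\qquad(v\in B).$$
Thus $\varphi$ is Fréchet differentiable at $x$.

(c) ⇒ (d) is obvious.

(d) ⇒ (b). We use a classical minimality argument (cf. [10]). If $p$ is not Asplund, there are a countable bounded $B$ and uncountably many elements of $U_p$ at mutual $|\cdot|_B$-distance greater than $1$. Let $\pi:U_p\to\mathbb R^B$ be the restriction map. Let $L$ be the closure of the set of those images of these elements which are condensation points of all the images. Choose a minimal weak\* compact $K\subset U_p$ with $\pi(K)=L$.

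If $O\subset K$ is nonempty and relatively open, then $\pi(O)$ contains the nonempty relatively open subset $L\setminus\pi(K\setminus O)$ of $L$. Therefore
$$\operatorname{diam}_BO>1.\tag{2}$$
Let $q:=\sigma_{K\cup-K}$. Given $x$ and $t>0$, (2) provides $y,y'\in K\cup-K$ and $b\in B$ such that $\langle y-y',b\rangle>1$ and both $\langle y,x\rangle$ and $\langle y',x\rangle$ exceed $q(x)-t/4$. Then $q(x+tb)+q(x-tb)-2q(x)>t/2$. So the continuous seminorm $q$ is nowhere Fréchet differentiable. ∎

We call a Fréchet space with these properties *Asplund*.

*Example 3.4* Every reflexive Fréchet space is Asplund. Indeed, a separable closed subspace $Y$ is reflexive and $Y^*$ is weak\* separable. The span of a countable weak\* dense set is then strongly dense. This covers $\bigcap_kW^{k,q}(\mathbb R^n)$, $\bigcap_{s>q}\ell^s$ and $\bigcap_{1<s<q}L^s(0,1)$ for $1<q<\infty$.

*Example 3.5* There is a Fréchet–Montel space with $\ell^1$ as a quotient [5, §31.5]. It is reflexive, hence Asplund. However, the Banach completions associated with all sufficiently large seminorms map onto $\ell^1$, so none of them is Asplund.

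*Example 3.6* On the finitely supported sequences, $\sum_n2^{-n}|x_n|$ is nowhere Gâteaux differentiable. This space satisfies (a) both for the $\ell^2$ norm and for its finest locally convex topology, which is complete. So neither completeness nor metrizability can be dropped in Theorem 3.3, or in Theorem 4.4 below.

## 4 Preiss's Theorem and consequences

Until the end of the proof of Theorem 4.3, $p$ is a continuous seminorm and $f:X\to\mathbb R$ is $p$-Lipschitz. For $j\ge0$ put
$$\tau_j:=2^{-j},\qquad\rho_j:=\tau_j/8,\qquad\lambda_j:=\tau_j^2/256 .$$
A *penalty of order* $k\ge0$ is a function, given together with its defining data, of the form
$$P=Q+\sum_{j=1}^k\lambda_j(R_j-\tau_j)^+,\qquad R_j(x):=\sup_{0<|s|\le r_j}|\Delta_sf(x,e_j)-a_j|.$$
Here $Q:X\to[0,\infty)$ is continuous, $p(e_j)\le2$, $|a_j|\le2$ and $r_j>0$. The functions $R_j$ and $P$ are lower semicontinuous (lsc), and $0\le R_j\le4$.

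A pair $(e,a)\in X\times\mathbb R$ is *$P$-admissible* if
$$p(e-e_j)+|a-a_j|\le\tau_j/4\qquad(1\le j\le k).$$
We associate with $P$ the function
$$\Phi_P(e):=\sup\{f'(x;e)-P(x):\ x\in X,\ f'(x;e)\text{ exists}\}.$$
It is finite, because $|f'(x;e)|\le p(e)$ and $f$ is differentiable almost everywhere along each line.

The first lemma bounds the increments of $f$ in terms of $\Phi_P$.

**Lemma 4.1** *Let $P$ be a penalty of order $k$ and let $\eta>0$. There is $\omega>0$ with the following property. Suppose that $(e,a)$ is $P$-admissible, that $\limsup_{t\to0}|\Delta_tf(x,e)-a|<\omega$, and that $B$ is a bounded set on which $p\le\rho_k$. Then there is $T_0>0$ such that, for $0<T<T_0$, $v\in B$ and $|b|\le\rho_k$,*
$$|\Delta_Tf(x,v)-b|\le3w+\eta,$$
*where $w:=\max\{\Phi_P(e+v)-b,\ \Phi_P(e-v)+b\}-a+P(x)$.*

*Proof* Put $\rho:=\rho_k$, $\kappa:=\min\{\eta/29,1/2\}$ and $\omega:=\kappa\rho/3$. On $I:=[-T,T]$ define
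$$\psi(t):=T-|t|,\quad\gamma(t):=x+te+\psi(t)v,\quad g(t):=f(\gamma(t))-f(x)-at-b\psi(t).$$
Let $N:=\int_I|g'|$, and let $M$ be as in Proposition 2.1(c). Since $B$ is bounded, for all small $T<1$ we have, uniformly in $v\in B$ and $t\in I$,
$$Q(\gamma(t))\le Q(x)+\kappa,\qquad2p(\gamma(t)-x)\le\kappa\sqrt T .$$
We may also assume that $|f(x+se)-f(x)-as|\le\omega|s|$ for $|s|\le2\sqrt T$. In particular $|g(\pm T)|\le\kappa T$.

We claim that, for $1\le j\le k$,
$$\psi(t)\ge\kappa T\ \text{ and }\ M(t)\le\tau_j/4\quad\Longrightarrow\quad R_j(\gamma(t))\le\max\{\tau_j,R_j(x)+\kappa\}.\tag{3}$$
Write $z:=\gamma(t)$ and $\ell:=\psi(t)$, and let $0<|s|\le r_j$. There are three cases.

- If $|s|\ge\sqrt T$, then $|\Delta_sf(z,e_j)-\Delta_sf(x,e_j)|\le2p(z-x)/|s|\le\kappa$.
- If $\ell\le|s|<\sqrt T$, then $|t|\le|s|/\kappa$. Comparison with the line $x+\mathbb Re$ gives
$$|f(z+se)-f(z)-as|\le2\ell\rho+\omega(|t+s|+|t|)\le3\rho|s|.$$
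- If $|s|<\ell$, then $t+s\in I$. Comparison of $z+se$ with $\gamma(t+s)$ gives
$$|f(z+se)-f(z)-as|\le(p(v)+|b|+M(t))|s|\le(2\rho+\tau_j/4)|s|.$$

In the last two cases $|\Delta_sf(z,e)-a|\le\tau_j/2$, so admissibility yields $|\Delta_sf(z,e_j)-a_j|\le\tau_j$. This proves (3).

Since $R_j\le4$ and $4\sum_j\lambda_j\le1$, it follows that $P(\gamma(t))\le P(x)+\beta(t)$, where
$$\beta:=2\kappa+\mathbf 1_{\{\psi<\kappa T\}}+\sum_{j=1}^k4\lambda_j\mathbf 1_{\{M>\tau_j/4\}}.$$
By Proposition 2.1(c),
$$\int_I\beta\le6\kappa T+N\sum_{j=1}^k\frac{32\lambda_j}{\tau_j}\le6\kappa T+\frac N8 .$$

For almost every $t$, the derivative $f'(\gamma(t);e+\psi'(t)v)$ exists and equals $g'(t)+a+b\psi'(t)$. By the definition of $\Phi_P$, this gives $g'\le w+\beta$ almost everywhere. Hence
$$N=2\int_I(g')^+-\int_Ig'\le4Tw^++14\kappa T+N/4,$$
and so $N\le6Tw^++19\kappa T$.

If $w<0$, then $-2\kappa T\le\int_Ig'\le2Tw+6\kappa T+19\kappa T/8$, whence $w\ge-6\kappa$. Thus $w^+\le w+6\kappa$ in all cases. Finally $2|g(0)|\le N+2\kappa T$, and therefore
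$$|\Delta_Tf(x,v)-b|=|g(0)|/T\le3w^++11\kappa\le3w+29\kappa.\qquad∎$$

When $a=f'(x;e)$, the lemma applies for every $\eta>0$ and shows that $w\ge0$. That is, if $(e,f'(x;e))$ is $P$-admissible, $p(v)\le\rho_k$ and $|b|\le\rho_k$, then
$$\max\{\Phi_P(e+v)-b,\ \Phi_P(e-v)+b\}\ge f'(x;e)-P(x).\tag{4}$$

We now define the preordered set to which Lemma 3.2 will be applied. Consider a triple $\nu=(P,V,\varepsilon)$, where $P$ is a penalty, $V\subset B_p(0,2)$ is an open $p$-ball and $0<\varepsilon\le1$. Put
$$S_\nu:=\{(x,e)\in X\times V:\ f'(x;e)-P(x)\ge\Phi_P(e)-\varepsilon\},$$
a nonempty set. We call $\nu$ a *node* if

- (N1) $\Phi_P$ is convex and $(2-\varepsilon)p$-Lipschitz on $V$;
- (N2) $(e,f'(x;e))$ is $P$-admissible for all $(x,e)\in S_\nu$.

Subdifferentials of $\Phi_P$ refer to its restriction to $V$. We set $h_\nu:=\sigma_{\partial\Phi_P(V)}+\varepsilon p$, so that $h_\nu\le2p$.

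Let $P$ have order $k$. A node $\nu'=(P',V',\varepsilon')$ is a *successor* of $\nu$ if
$$P'=P+d(\cdot,x_{k+1})+\lambda_{k+1}(R_{k+1}-\tau_{k+1})^+$$
for some new data $x_{k+1},e_{k+1},a_{k+1},r_{k+1}$, and there is $\delta\in(0,\rho_k/2]$ such that

- (S1) $V'+\{p\le\delta\}\subset V$, $\ h_{\nu'}\le h_\nu$ and $S_{\nu'}\subset S_\nu$;
- (S2) every $(x,e)\in S_{\nu'}$ satisfies
$$f'(x;e)-P(x)\ge\Phi_P(e)-\tau_{k+1}\delta,\qquad d(x,x_{k+1})\le\tau_{k+1},\qquad R_{k+1}(x)\le2\tau_{k+1}.$$

**Lemma 4.2** *Let $\nu=(P,V,\varepsilon)$ be a node, $u\in X$ and $c<\sigma_{\partial\Phi_P(V)}(u)$. Then $\nu$ has a successor $\nu'$ with $h_{\nu'}(-u)\le-c$.*

*Proof* Let $k$ be the order of $P$. Write $\Phi:=\Phi_P$, $\tau:=\tau_{k+1}$ and $\lambda:=\lambda_{k+1}$.

*Step 1: choice of the data.* By Lemma 2.2 there are $c_1>c$ and a nonempty $p$-open $V_1\subset V$ with $\sigma_{\partial\Phi(V_1)}(-u)\le-c_1$. A convex function of one variable is differentiable outside a countable set. So we can choose $\bar e\in V_1$ such that $s\mapsto\Phi(s\bar e)$ has a derivative $\bar a$ at $s=1$. Fix $\delta\in(0,\rho_k/2]$ with
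$$B_p(\bar e,3\delta)\subset V_1,\qquad\Phi((1\pm\delta)\bar e)\le\Phi(\bar e)\pm\delta\bar a+\delta\tau/32 .$$
Put $r:=\min\{\delta\tau/256,\ \varepsilon/6,\ \lambda\tau/6\}$ and $W:=B_p(\bar e,r)$, and note that $3r\le\rho_{k+1}$. Fix $\theta>0$ with $13\theta\le\varepsilon$ and $13\theta p(u)\le c_1-c$. Choose $\bar x$ with
$$f'(\bar x;\bar e)-P(\bar x)>\Phi(\bar e)-\theta r.\tag{5}$$
Set $x_{k+1}:=\bar x$, $e_{k+1}:=\bar e$ and $a_{k+1}:=f'(\bar x;\bar e)$, and take $r_{k+1}$ so small that $R_{k+1}(\bar x)\le\tau$. This defines $P'\ge P$ with $P'(\bar x)=P(\bar x)$. Let $\Psi:=\Phi_{P'}\le\Phi$.

*Step 2: admissibility.* Suppose that
$$e\in W,\qquad a=f'(x;e),\qquad a-P(x)\ge\Phi(\bar e)-4r.\tag{6}$$
Then $a-P(x)\ge\Phi(e)-6r$. So $(x,e)\in S_\nu$, and the first inequality of (S2) holds. Moreover $(1\pm\delta)e\in V$ and $f'(x;(1\pm\delta)e)=(1\pm\delta)a$. Hence
$$a-P(x)\pm\delta a\le\Phi((1\pm\delta)e)\le\Phi(\bar e)\pm\delta\bar a+\delta\tau/32+4r,$$
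which gives $|a-\bar a|\le\tau/32+8r/\delta\le\tau/16$. By (5), this applies in particular to $(\bar x,\bar e)$. Therefore $|a-a_{k+1}|+p(e-\bar e)\le\tau/8+r\le\tau/4$. Together with (N2) for $\nu$, this shows that (6) implies the $P'$-admissibility of $(e,a)$.

*Step 3: convexity of $\Psi$.* Let $p(v)<r$. Apply (4) to $P'$ at $(\bar x,\bar e)$, with $b:=-2p(v)-\theta r$. By (5),
$$\Psi(\bar e-v)+b\le\Phi(\bar e)-\theta r<a_{k+1}-P'(\bar x).$$
So the first term of the maximum in (4) is at least $a_{k+1}-P'(\bar x)$, and
$$\Psi(\bar e+v)\ge\Phi(\bar e)-2p(v)-2\theta r.\tag{7}$$
Thus $\Phi(\bar e)-3r\le\Psi\le\Phi(\bar e)+2r$ on $W$.

Now consider any pair with
$$e\in W,\qquad f'(x;e)-P'(x)\ge\Psi(e)-r.\tag{8}$$
It satisfies (6). It also satisfies $P'(x)-P(x)\le\Phi(e)-\Phi(\bar e)+4r\le6r\le\lambda\tau$, which gives the other two inequalities of (S2).

Let $e\pm v\in W$ and $b:=\frac12(\Psi(e+v)-\Psi(e-v))$. Then $p(v)<r$ and $|b|\le3r$, so (4) applies to $P'$ and every $x$ satisfying (8). Taking the supremum over these $x$, we get
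$$\tfrac12\big(\Psi(e+v)+\Psi(e-v)\big)\ge\Psi(e).$$
By Proposition 2.1(b), $\Psi$ is convex and continuous on $W$.

*Step 4: the subgradients of $\Psi$.* Put $V':=B_p(\bar e,\theta r)$, $\varepsilon':=\min\{\theta,r\}$ and $\nu':=(P',V',\varepsilon')$. For $e\in V'$, (7) gives $\Psi(e)\ge\Phi(e)-6\theta r$. Hence, for $y\in\partial\Psi(e)$ and $p(v)\le r/2$,
$$\langle y,v\rangle\le\Psi(e+v)-\Psi(e)\le\Phi(e+v)-\Phi(e)+6\theta r\le\sigma_{\partial\Phi(V_1)}(v)+6\theta r.$$
By homogeneity, $\langle y,\cdot\rangle\le\sigma_{\partial\Phi(V_1)}+12\theta p$ on $X$. Consequently
$$h_{\nu'}\le\sigma_{\partial\Phi(V_1)}+13\theta p\le h_\nu\le2p .$$
This proves (N1) for $\nu'$ and the inequality $h_{\nu'}(-u)\le-c$. Every pair in $S_{\nu'}$ satisfies (8), so Steps 2 and 3 give (N2), (S2) and $S_{\nu'}\subset S_\nu$. Finally $V'+\{p\le\delta\}\subset B_p(\bar e,3\delta)\subset V$. ∎

The next result holds in an arbitrary Fréchet space. The assumption is on the seminorm only.

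**Theorem 4.3** *Let $p$ be an Asplund seminorm and let $f:X\to\mathbb R$ be $p$-Lipschitz. Suppose that $f'(x_0;e_0)$ exists, and let $\eta>0$. Then every neighbourhood of $x_0$ contains a point $x$ at which $f$ is Fréchet differentiable and*
$$\langle f'(x),e_0\rangle>f'(x_0;e_0)-\eta .$$

*Proof* By scaling, assume that $p(e_0)\le1$. Fix $L>0$ and $\alpha\in(0,1/8]$ with $3\alpha<\eta$. Let $P_0:=L\,d(\cdot,x_0)$, a penalty of order $0$.

*Step 1: the first node.* Suppose that $f'(z;e)$ exists, and let $e'\in X$ and $t>0$. The segment $[z,z+te']$ contains a point $z'$ with
$$f'(z';e')\ge\Delta_tf(z,e')\ge\Delta_tf(z,e)-p(e-e').$$
Letting $t\to0$ and using the continuity of $P_0$, we see that $\Phi_{P_0}$ is $p$-Lipschitz. All pairs are $P_0$-admissible, so (4) gives convexity on $B_p(e_0,\alpha)$, as in Step 3 above. Thus $\nu_0:=(P_0,B_p(e_0,\alpha),\alpha)$ is a node.

*Step 2: a sequence of nodes.* Write $\nu'\le\nu$ if $\nu'$ is reached from $\nu$ by finitely many, possibly zero, successor steps. Put
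$$K_\nu:=\bigcup\{\partial\Phi_{P'}(V'):(P',V',\varepsilon')\le\nu\}.$$
These sets decrease with $\nu$, and $\sigma_{K_\nu}\le h_\nu\le2p$ by (S1). Lemma 4.2 therefore gives (H). With $u=0$ and $c=-1$, it also shows that every node has a successor.

Apply Lemma 3.2 with the seminorm $2p$. Starting from $\nu_0$, alternately take a successor and descend into the next dense set. We obtain nodes $\nu_k=(P_k,V_k,\varepsilon_k)$, each a successor of the previous one, such that
$$\operatorname{diam}_BK_{\nu_k}\to0\quad\text{for every bounded }B.\tag{9}$$
Write $\Phi_k:=\Phi_{P_k}$ and choose $y_k\in\partial\Phi_k(V_k)$. By (9), $(y_k)$ converges uniformly on bounded sets to some $y\in U_{2p}$.

*Step 3: the limit point.* Choose $(z_n,u_n)\in S_{\nu_n}$ and put $c_n:=f'(z_n;u_n)$. For $n\ge k\ge1$, (S1) and (S2) give $d(z_n,x_k)\le\tau_k$ and $R_k(z_n)\le2\tau_k$. Hence $(z_n)$ converges to some $x\in X$, and $R_k(x)\le2\tau_k$ for all $k\ge1$ by lower semicontinuity. As $(u_n,c_n)$ is $P_n$-admissible, we get
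$$\limsup_{t\to0}|\Delta_tf(x,u_n)-c_n|\le3\tau_n\qquad(n\ge1).\tag{10}$$

*Step 4: differentiability.* Let $B$ be bounded and symmetric. After scaling, $p\le1$ on $B$. Fix $k$, and let $\delta$ be the number attached to the step from $\nu_k$ to $\nu_{k+1}$. Let $\omega$ be given by Lemma 4.1 for $P_k$ and the error $\tau_k\delta$.

For large $n>k$ we have $3\tau_n<\omega$ and $P_k(x)\le P_k(z_n)+\tau_{k+1}\delta$. Fix such an $n$. The pair $(u_n,c_n)$ is $P_k$-admissible, and (S2) gives
$$c_n-P_k(x)\ge\Phi_k(u_n)-\tau_k\delta .$$
For $v\in\delta B$ put $b:=\langle y_k,v\rangle$, so that $|b|\le2\delta\le\rho_k$. By (S1), $u_n\pm v\in V_k$. Using subgradients at these two points, we get
$$\Phi_k(u_n\pm v)\mp b\le\Phi_k(u_n)+\delta\operatorname{diam}_BK_{\nu_k}.$$
By (10), Lemma 4.1 applies to $x$, $(u_n,c_n)$ and $\delta B$, with $w\le\delta(\operatorname{diam}_BK_{\nu_k}+\tau_k)$. Dividing by $\delta$ and using the symmetry of $B$, we obtain
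$$\limsup_{t\to0}\ \sup_{v\in B}|\Delta_tf(x,v)-\langle y_k,v\rangle|\le3\operatorname{diam}_BK_{\nu_k}+4\tau_k .$$
Let $k\to\infty$. By (9), $f$ is Fréchet differentiable at $x$ with $f'(x)=y$. Since $f$ is $p$-Lipschitz, $y\in U_p$.

*Step 5: the estimates.* As $(z_n,u_n)\in S_{\nu_0}$,
$$c_n-L\,d(z_n,x_0)\ge\Phi_0(u_n)-\alpha\ge f'(x_0;e_0)-2\alpha .$$
Since $|c_n|\le2$, we get $d(x,x_0)\le4/L$, and $L$ was arbitrary. Moreover (10) gives $\langle y,e_0\rangle\ge c_n-3\tau_n-\alpha$. Hence $\langle y,e_0\rangle\ge f'(x_0;e_0)-3\alpha$. ∎

We can now prove the main result.

**Theorem 4.4** *For a Fréchet space $X$ the following statements are equivalent:*

(a) *Every separable closed subspace of $X$ has a separable strong dual.*

(b) *Every locally Lipschitz function $f:\Omega\to\mathbb R$ on a nonempty open set $\Omega\subset X$ is Fréchet differentiable on a dense subset of $\Omega$.*

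*In this case, for every segment $[u,v]\subset\Omega$ and every $\eta>0$, each neighbourhood of the segment contains a point $x$ of Fréchet differentiability with*
$$\langle f'(x),v-u\rangle>f(v)-f(u)-\eta .$$
*In particular, these conclusions hold in every reflexive Fréchet space.*

*Proof* Statement (b) implies Theorem 3.3(d), and hence (a).

Assume (a), so that all continuous seminorms are Asplund. If $f$ is $p$-Lipschitz on an open neighbourhood $O$ of $x_0$, then $\inf_{z\in O}\{f(z)+p(\cdot-z)\}$ is $p$-Lipschitz on $X$ and agrees with $f$ on $O$. So the conclusion of Theorem 4.3 holds for locally Lipschitz functions. The choice $e_0=0$ gives (b).

For the inequality, note that $f$ is absolutely continuous along $[u,v]$. Hence some $x_0\in[u,v]$ satisfies $f'(x_0;v-u)\ge f(v)-f(u)$, and we take $e_0=v-u$. The last assertion follows from Example 3.4. ∎

For Banach spaces this is Preiss's Theorem, which we have not used. The derivatives found above are numerous enough to detect convexity.

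**Corollary 4.5** *Let $f$ be locally Lipschitz on an open convex subset of an Asplund Fréchet space. Then $f$ is convex if and only if $\langle f'(z)-f'(x),z-x\rangle\ge0$ whenever both Fréchet derivatives exist.*

*Proof* Only sufficiency needs proof. Let $z=x+tv$ with $t>0$, and suppose that $f'(x;v)$ and $f'(z;v)$ exist. The local form of Theorem 4.3, applied with the directions $v$ and $-v$, gives $x_n\to x$ and $z_n\to z$ with
$$\langle f'(x_n),v\rangle>f'(x;v)-1/n,\qquad\langle f'(z_n),v\rangle<f'(z;v)+1/n .$$
These derivatives are equicontinuous. Passing to the limit in $\langle f'(z_n)-f'(x_n),z_n-x_n\rangle\ge0$ gives $f'(x;v)\le f'(z;v)$. Thus the restriction of $f$ to each line has a nondecreasing derivative where it exists, and so is convex. ∎

## 5 Epi-pointed functions

Following [3, Definition 3.2] for the dual pair $(X^*,X)$, a function $g:X^*\to\mathbb R\cup\{+\infty\}$ is *epi-pointed* if
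$$g^*(x):=\sup_{y\in X^*}\{\langle y,x\rangle-g(y)\}$$
is proper and Mackey continuous at some point of its domain. The Mackey topology of $X$ is its given topology, since $X$ is metrizable. We say that $g-x$ has a *strong minimum* at $y$ if $y$ is a minimizer and every minimizing sequence converges strongly to $y$. In that case $x$ is a Fenchel subgradient of $g$ at $y$.

In [3], subgradients come from the weak\* compactness of sublevel sets. The next result requires neither convexity nor weak\* lower semicontinuity.

**Theorem 5.1** *A Fréchet space $X$ is Asplund if and only if, for every strongly lsc epi-pointed function $g$ on $X^*$, the function $g-x$ has a strong minimum for all $x$ in a dense $G_\delta$ subset of $\operatorname{Int}(\operatorname{dom}g^*)$.*

*Proof* Let $X$ be Asplund. The function $g^*$ is convex and continuous on $\operatorname{Int}(\operatorname{dom}g^*)$. By Theorem 3.3, it suffices to consider a point $x$ at which $g^*$ has a Fréchet derivative $y$.

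Let $g(y_n)-\langle y_n,x\rangle=-g^*(x)+\varepsilon_n$ with $\varepsilon_n\to0$. For $t>0$ and $v\in X$, the definition of $g^*(x+tv)$ gives
$$\langle y_n-y,v\rangle\le\Delta_tg^*(x,v)-\langle y,v\rangle+\varepsilon_n/t .$$
Take the supremum over a bounded symmetric set, let $n\to\infty$, and then let $t\to0$. This shows that $y_n\to y$ strongly. By lower semicontinuity, $y$ is a minimizer.

If $X$ is not Asplund, let $g$ be the indicator function of the weak\* compact set $K$ satisfying (2). It is strongly lsc, and it is epi-pointed because $g^*=\sigma_K$ is continuous. For every $x$ and $\varepsilon>0$, the set of $\varepsilon$-minimizers of $g-x$ has $B$-diameter greater than $1$. Hence $g-x$ never has a strong minimum. ∎

## References

1. Asplund, E.: Fréchet differentiability of convex functions. Acta Math. **121**, 31–47 (1968)
2. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Am. Math. Soc. **16**, 605–611 (1965)
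3. Correa, R., Hantoute, A., Pérez-Aros, P.: On Brøndsted–Rockafellar's Theorem for convex lower semicontinuous epi-pointed functions in locally convex spaces. Math. Program., Ser. B **168**, 631–643 (2018)
4. Fabian, M., Kąkol, J., Leiderman, A.: Asplund spaces $C_k(X)$ beyond Banach spaces. arXiv:2510.01873 (2025)
5. Köthe, G.: Topological Vector Spaces I. Springer, Berlin (1969)
6. Lindenstrauss, J., Preiss, D.: A new proof of Fréchet differentiability of Lipschitz functions. J. Eur. Math. Soc. **2**, 199–216 (2000)
7. Lindenstrauss, J., Preiss, D., Tišer, J.: Fréchet differentiability of Lipschitz functions via a variational principle. J. Eur. Math. Soc. **12**, 385–412 (2010)
8. Mankiewicz, P.: On the differentiability of Lipschitz mappings in Fréchet spaces. Studia Math. **45**, 15–29 (1973)
9. Megrelishvili, M.: Fragmentability and continuity of semigroup actions. Semigroup Forum **57**, 101–126 (1998)
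10. Namioka, I.: Radon–Nikodým compact spaces and fragmentability. Mathematika **34**, 258–281 (1987)
11. Namioka, I., Phelps, R.R.: Banach spaces which are Asplund spaces. Duke Math. J. **42**, 735–750 (1975)
12. Preiss, D.: Differentiability of Lipschitz functions on Banach spaces. J. Funct. Anal. **91**, 312–345 (1990)
13. Sharp, B.: The differentiability of convex functions on topological linear spaces. Bull. Aust. Math. Soc. **42**, 201–213 (1990)
14. Stegall, C.: The duality between Asplund spaces and spaces with the Radon–Nikodým property. Israel J. Math. **29**, 408–412 (1978)
15. Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. **236**, 171–176 (1978)
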